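# Limits to detecting acceleration under arbitrary stationary errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests for acceleration in global mean temperature are calibrated under a model for the errors. How much can be detected if size must instead be controlled over all stationary errors? We answer this for the trends $(t^\delta-t)/(\delta-1)$, $\delta\ge1$, of Vera-Valdés, with the time origin fixed in advance and tests invariant to linear trends. Against the quadratic, $\delta=2$, no test has power above its level $\alpha$. For every other exponent we find the exact limit. Let $\alpha\to0$ and $T\alpha\to\infty$, where $T$ is the sample size. Against trends in Gaussian short-memory noise whose oracle $t$-ratio is at least $\tau\asymp1/\alpha$, the best guaranteed power is $2\Phi(v_\delta\alpha\tau/2)-1+o(1)$. The constant $v_\delta$ is explicit and is largest for the linearithmic trend $t\log t$. Leaving the exponent free, in a compact interval that excludes two, divides it by $2\delta$. For expanding windows and a known exponent other than two, we ask for family-wise error control and for detection, uniformly over stationary finite-variance errors, once the signal-to-noise ratio reaches a non-decreasing boundary $b_n$. This is possible if and only if $\sum 1/(nb_n\log b_n)<\infty$.

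## 1 Introduction

Evidence for a trend depends on what the noise is allowed to do. Vera-Valdés [1] tests for acceleration in global temperature using linearithmic, quadratic and free-curvature trends. The theory there assumes $I(0)$ errors and gives the rate $T^{-3/2}$ for the linearithmic coefficient. The simulations show that a nominal 5% test can reject a true null 31% of the time, so the critical values are recalibrated under ARMA(1,1) errors.

We ask how far this correction can be taken. If size is controlled over the whole $I(0)$ class, how much power remains? And how soon can acceleration be detected over expanding windows?

The closest work is by Preinerstorfer and Pötscher [2–4]. For stationary Gaussian errors, and certain extensions of them, they determine when autocorrelation-robust statistics admit a size-controlling critical value at a given sample size. They show that common tests for polynomial trends admit none. Our observation about the quadratic is an elementary relative of that finding. Harris [5] gives a shift test whose validity needs only stationarity, without an optimality theory for its power. We borrow his counting argument and his use of periodic sequences with a random phase. Related constraints on locations in stationary paths appear in [6]. Inference on power-law trends [7] and open-ended monitoring [8, 9] are well developed for errors that are independent or weakly dependent.

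Our contribution is two pairs of matching bounds, which to our knowledge are new. The first gives the exact maximin power at small levels, for a known or a free exponent (Theorem 3). The second is an integral test for the boundaries that a monitoring rule can attain uniformly over stationary finite-variance errors (Theorem 4). Both concern exponents other than two. The impossibility statements cover all procedures invariant to linear trends. The procedures that match them control size without Gaussianity, mixing or moments.

The results come from a feature that [1] treats as a sensitivity: $t\log t$ changes shape when its origin is moved. The linearithmic and quadratic regressors have partial correlation 0.97, but under this size requirement only the first can be detected.

## 2 Methods

### 2.1 Trend specifications

We observe

$$x_t=\mu+\lambda t+\beta g(t,\delta)+\varepsilon_t,\qquad t=0,\dots,T,\tag{1}$$

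where $g(t,\delta)=(t^\delta-t)/(\delta-1)$ for $\delta>1$, $g(t,1)=t\log t$, and $g(0,\delta)=0$. The null is $\beta=0$ and the alternative is $\beta>0$. The date $t=0$ is the *anchor*. We consider tests that are unchanged by adding a linear trend, as are those in [1].

Call the errors *regular* if $T^{-1/2}\sum_{t\le Tu}\varepsilon_t$ converges weakly to $\omega$ times a standard Brownian motion, with $\omega>0$. The strength of the trend is then measured by

$$\tau=\frac{\beta\, m_\delta\, T^{\delta+1/2}}{\omega},\qquad m_\delta=\frac{\delta}{(\delta+1)(\delta+2)\sqrt{2\delta+1}}.\tag{2}$$

This *oracle $t$-ratio* is $\beta$ divided by the asymptotic standard deviation of its least squares estimator at known $\delta$.

### 2.2 Errors and size

A test is *valid* if its size is at most $\alpha$ over all errors that are strictly stationary, bounded, centred and finitely dependent, with positive long-run variance. These errors are $I(0)$ in the usual sense.

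We show in the Supplementary Material (SM, Lemma 1) that a valid test also controls size for every sequence with strictly stationary second differences. That class includes long memory, unit roots and infinite variance. The results are therefore the same for any null class between the two.

### 2.3 Testing through the anchor

A stationary sequence can contain a stretch of length $T$ shaped like $t\log t$. However, it is no more likely to begin that stretch at the anchor than at any other date, and two such stretches can overlap substantially only if they nearly coincide.

Our tests check that the record has the specified shape and that the origin implied by that shape lies within about $\alpha T/2$ of the anchor. Under the null this has probability at most about $\alpha$. No long-run variance is estimated.

## 3 Results

### 3.1 Power over the full sample

Define

$$v_\delta=\frac{|\delta^2-4|}{2\delta^2}\sqrt{\frac{2\delta+1}{2\delta-1}}.\tag{3}$$

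Let $\delta\ne2$, $\alpha\to0$ and $T\alpha\to\infty$. Suppose the errors under the alternative are stationary and Gaussian with a continuous, positive spectral density. By Theorem 3, the best power that a valid test can guarantee at oracle $t$-ratios of at least $\tau\asymp1/\alpha$ is

$$2\Phi\!\left(\tfrac12v_\delta\,\alpha\,\tau\right)-1+o(1),$$

where $\Phi$ is the standard normal distribution function. If the exponent is only known to lie in a compact interval that excludes two, $v_\delta$ becomes $v_\delta/(2\delta)$.

**Table 1.** The constant in the power bound.

| $\delta$ | 1 | 1.5 | 2 | 3 | 4 | 10 |
|---|---|---|---|---|---|---|
| Known exponent | 2.598 | 0.550 | 0 | 0.329 | 0.425 | 0.505 |
| Free exponent | 1.299 | 0.183 | 0 | 0.055 | 0.053 | 0.025 |

The constant decreases on $[1,2]$ and stays below $0.65$ thereafter, so the linearithmic trend is the most detectable member of the family. Even there, power one half requires $\tau\approx0.52/\alpha$, whereas a known Gaussian error law requires only $\tau\sim\sqrt{2\log(1/\alpha)}$.

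At a fixed level the rate in [1] survives. Theorem 2 gives an explicit test that is valid in finite samples and, under regular errors, consistent against linearithmic trends whenever $\beta T^{3/2}\to\infty$.

### 3.2 How soon can acceleration be detected?

Now let the window $0,\dots,n$ grow without limit, with $\delta\ne2$ known. Define $\tau_n$ as in (2), with $\omega^2$ replaced by the largest eigenvalue of the error covariance matrix on the window. We want the probability of ever raising a false alarm to be at most $\alpha$. We also want a fixed, larger probability of an alarm by time $n$ whenever $n$ is large and $\tau_n\ge b_n$, uniformly over stationary finite-variance errors.

For non-decreasing $b_n\ge2$, Theorem 4 shows that this is possible exactly when

$$\sum_n\frac1{n\,b_n\log b_n}<\infty.\tag{4}$$

Thus no multiple of $\log n$ is attainable, while $\log n\,(\log\log\log n)^2$ is. For Gaussian white noise of known variance, the familiar order is $\sqrt{\log\log n}$; compare [8].

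### 3.3 What the bounds imply at the length of the temperature record

Theorem 1 gives finite-sample bounds. Take $\alpha=0.05$ and the 672 monthly observations used in [1].

- Against a linearithmic trend in Gaussian white noise, a valid test needs $\tau>7$ to reach 80% power. With a known error law, $\tau=2.49$ suffices. The linearithmic $t$-statistics reported in [1] with controls lie between 2.85 and 4.34.
- Against a quadratic trend of any size in stationary noise, power is at most 5%.
- Against a slope break of any size in stationary noise, power averaged over dates in the central 70% of the sample is below 13%.

## 4 Discussion and implications

The size correction in [1] can be extended to all stationary errors for every fixed exponent except two. The cost is a signal of order $1/\alpha$ and a dependence on the anchor. That dependence cannot be designed away: by Theorem 1, average power over $L$ consecutive time shifts of any trend is at most $\alpha(1+T/L)$.

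These results do not contradict the empirical findings of [1]. The least favourable errors are non-Gaussian and have memory as long as the sample, and there may be good physical reasons to exclude them. The bounds measure how much power depends on doing so.

The scope has three limits. The power guarantees assume that (1) is correctly specified, and validity requires an anchor chosen without reference to the data. The sharp constant is a small-$\alpha$ limit. Finally, we do not estimate El Niño or solar coefficients, although controls that are jointly stationary with the errors can be left in the error term.

## Supplementary Material

### Theoretical background

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$. Let $f_\delta(u)=g(u,\delta)$ for $u>0$ and $f_\delta(u)=0$ otherwise. Then $f_\delta''(u)=\delta u^{\delta-2}$ for $u>0$, and $g(t,\delta)-n^\delta f_\delta(t/n)$ is a multiple of $t$. Constants $C$ may change between lines. They do not depend on the sample size, the data or the small parameters $\eta,a,\zeta$.

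Let $\mathcal I$ be the class of strictly stationary, bounded, mean-zero sequences that are $m$-dependent for some $m$ and have positive long-run variance. Let $\mathcal S$ be the class of sequences on $\mathbb Z$ with strictly stationary second differences.

**Definition 1 (Validity).** A *test* is a measurable map $\psi:\mathbb R^{T+1}\to[0,1]$ that is unchanged by adding a linear trend, and hence depends only on second differences. It is *valid at level $\alpha$* if $E\psi(\varepsilon)\le\alpha$ for all $\varepsilon\in\mathcal I$. A *rule* is a stopping time $N$ such that each $\mathbf 1\{N\le T\}$ is a test. It is valid if all these tests are.

**Lemma 1.** *A valid test satisfies $E\psi(y)\le\alpha$ for every $y\in\mathcal S$. A valid rule satisfies $P(N<\infty)\le\alpha$ for every $y\in\mathcal S$.*

*Proof.* Mark each integer independently with probability $p$, and attach to each integer $i$ an independent copy $y^{(i)}$ of $y$. Let $i(t)$ be the last mark at or before $t$. Put $z_t=y^{(i(t))}_{t-i(t)}$ if $t-i(t)\le m$ and this value is at most $M$ in modulus, and $z_t=0$ otherwise. Then $z$ is stationary, bounded and $m$-dependent.

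Choose $p$ small, then $m$ large, then $M$ large. With probability as close to one as we wish, $z_t=y^{(i(0))}_{t-i(0)}$ for $0\le t\le T$. The second differences of the right-hand side have the same law as those of $y$.

Add to $z$ an independent i.i.d. sequence that is bounded and non-degenerate, has mean $-Ez_0$, and is zero with probability close to one. The sum lies in $\mathcal I$, and its rejection probability is arbitrarily close to $E\psi(y)$. For rules, let $T\to\infty$. ∎

The next lemma adapts the two devices of [5].

**Lemma 2.**

1. *Let $A$ be an event determined by the second differences of $x\in\mathcal S$, and let $A_k$ be the same event for $(x_{k+t})_t$. If at most $M$ of $A_0,\dots,A_{L-1}$ can occur together, then $P(A)\le M/L$.*
2. *If $\psi$ is valid and $y_0,\dots,y_{T+L-1}$ is any random vector, then*
$$\sum_{j=0}^{L-1}E\psi(y_j,\dots,y_{j+T})\le\alpha(T+L).$$

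*Proof.* For 1, $LP(A)=E\sum_k\mathbf 1_{A_k}\le M$. For 2, repeat $y$ with period $T+L$, shift it by an independent uniform phase, and apply Lemma 1. ∎

**Theorem 1.** *Let $\psi$ be valid at level $\alpha$.*

1. *If $\delta=2$ and $\varepsilon\in\mathcal S$, its power is at most $\alpha$ for every $\beta$.*
2. *For any deterministic $(h_t)$ and strictly stationary errors, its average power against the trends $(h_{t+j})_t$, $0\le j<L$, is at most $\alpha(1+T/L)$.*
3. *If $\delta=1$ and the errors are i.i.d. $N(0,\omega^2)$, its power $\Pi$ satisfies*
$$\sum_{|j|\le T/2}\Phi\Big(\Phi^{-1}(\Pi)-\frac{3\sqrt3\,\tau|j|}{T}\Big)\le\alpha(T+1).$$

*Proof.* A quadratic adds a constant to the second differences, so 1 follows from Lemma 1. Part 2 is Lemma 2 with $y=h+\varepsilon$.

For 3, let $h_t=\beta t\log t$, so that $h_t-h_{t-1}=\beta\int_{t-1}^t(1+\log s)\,ds$. Since $\|\log u+5/2-3u\|=1/2$, Jensen's inequality gives

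$$h_t-h_{t-1}=c_0+c_1t+\rho_t\quad(1\le t\le T),\qquad\sum_{t=1}^T\rho_t^2\le\beta^2T/4.$$

Set $\rho_0=0$ and extend $\rho$ with period $T+1$. Define $H$ on $\mathbb Z$ by $H_0=0$ and $H_t-H_{t-1}=c_0+c_1t+\rho_t$. Then $H=h$ on $0,\dots,T$. Moreover $(H_{t+U}+\varepsilon_t)\in\mathcal S$ when $U$ is independent of $\varepsilon$ and uniform over a period.

On the sample, consecutive shifts of $H$ differ by a linear trend plus a vector of length at most $\beta\sqrt T/2=3\sqrt3\,\omega\tau/T$. By the Neyman–Pearson lemma, the rejection probability at shift $j$ is at least the $j$th summand. Average over $U$ and apply Lemma 1. ∎

For $T=671$, $\Pi=0.8$ and $\tau=7$, comparison with an integral shows that the sum exceeds $34$, while $0.05\times672=33.6$. This gives the first figure in Section 3.3.

We next give the explicit test. Let $n=\lfloor T/3\rfloor\ge2$, and let $q_j$ be the coefficient of $t^2$ in the least squares quadratic fit to $x_j,\dots,x_{j+n}$. Put

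$$Q(s)=\int_0^1\frac{u^2(1-u)^2}{u+s}\,du,\qquad R(s)=\frac{Q(s+1)}{Q(s)},\qquad M=\lfloor\alpha(n+1)\rfloor.$$

**Theorem 2.** *Fix $\alpha\in(0,1)$. Reject if $q_{j+n}<R(\alpha/2)\,q_j$ holds for $j=0$ and fails for all $M\le j\le n$. This test is valid at level $\alpha$. For $\delta=1$ and regular errors, its power tends to one as $T\to\infty$ and $\tau\to\infty$.*

*Proof.* If the test rejects from two anchors in $0,\dots,n$, they differ by less than $M$. Lemma 2 bounds the size by $M/(n+1)\le\alpha$.

The quadratic coefficient in the $L^2(0,1)$ fit to $f_1(\cdot+s)$ is $180\langle f_1(\cdot+s),u^2-u+1/6\rangle$. Two integrations by parts show that it equals $15Q(s)$. Summation by parts shows that the errors contribute $O_p(n^{-5/2})$ to $q_j$, uniformly in $j\le2n$. Hence, uniformly in $s=j/n\le1$,

$$\frac n\beta\big(q_{j+n}-R(\alpha/2)q_j\big)=15\,Q(s)\big(R(s)-R(\alpha/2)\big)+o(1)+O_p(1/\tau).$$

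By Cauchy–Schwarz, $Q'^2\le QQ''/2$ for $s>0$. So $Q$ is strictly log-convex and $R$ is strictly increasing. The leading term is therefore negative at $s=0$ and bounded below by a positive constant on $[3\alpha/4,1]$. Since $M/n\to\alpha$, the claim follows. ∎

### How much power can a valid test have?

Let $D\subset[1,\infty)\setminus\{2\}$ be a compact interval, possibly a single point. If $D$ is a point, put $V_\delta=\operatorname{span}\{1,u,f_\delta\}$ and $\nu_\delta=v_\delta$. Otherwise add $\partial_\delta f_\delta$ to the span and put $\nu_\delta=v_\delta/(2\delta)$.

The second derivatives of $f_\delta$, $\partial_\delta f_\delta$ and $f_\delta'$ are

$$\delta u^{\delta-2},\qquad u^{\delta-2}(1+\delta\log u),\qquad\delta(\delta-2)u^{\delta-3}.\tag{5}$$

Because $\delta\ne2$, they are linearly independent on every interval.

**Lemma 3.** *For $\delta\in D$, the distance from $f_\delta$ to $\operatorname{span}\{1,u\}$ is $m_\delta$, and the distance from $f'_\delta$ to $V_\delta$ is $r_\delta:=m_\delta\nu_\delta$.*

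*Proof.* For distinct exponents above $-1/2$, Müntz's formula [10, Section 4.2] states that

$$\operatorname{dist}\big(u^p,\operatorname{span}\{u^{p_i}\}\big)=\frac1{\sqrt{2p+1}}\prod_i\frac{|p-p_i|}{p+p_i+1}.$$

For $\delta>1$, take $p=\delta$ and exponents $0,1$, and divide by $\delta-1$. This gives $m_\delta$. Next take $p=\delta-1$ and exponents $0,1,\delta$, and multiply by $\delta/(\delta-1)$. This gives

$$\frac{|\delta-2|}{2\delta(\delta+1)\sqrt{2\delta-1}}=m_\delta v_\delta.$$

Adding $\partial_\delta f_\delta$ amounts to adding an exponent that tends to $\delta$, which contributes a further factor $1/(2\delta)$. The case $\delta=1$ follows by continuity of the Gram determinants, which are non-zero by (5). ∎

We measure residuals through their partial sums, $|e|_*:=\|\int_0^\cdot e\|$. Integration by parts gives

$$|\langle e,W\rangle|\le|e|_*\|W'\|\qquad\text{for }W\in C_c^\infty(0,1).\tag{6}$$

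**Definition 2 (Fit).** A continuous function $Y$ on $[0,1]$ is an *$\eta$-fit* if $Y=\ell+\kappa(f_\delta+e)$ for some affine $\ell$, $\kappa>0$, $\delta\in D$ and $|e|_*\le\eta$. The *window* $(k,n)$ is the function $u\mapsto X(k+nu)$, where $X$ interpolates the data linearly.

The next lemma says that two good fits with substantial overlap nearly coincide.

**Lemma 4.** *Fix $\gamma\in(0,1)$. Let $0\le s\le1-\gamma$, and suppose that $Y(\cdot)$ and $Y(\cdot+s)$ are $\eta$-fits with parameters $(\kappa_1,\delta_1)$ and $(\kappa_2,\delta_2)$. If $\eta$ is small enough, then*

$$s+|\delta_1-\delta_2|+|\kappa_2/\kappa_1-1|\le C\eta.$$

*The constant and the threshold for $\eta$ depend only on $D$ and $\gamma$.*

*Proof.* On $[0,1-s]$,

$$\kappa_1(f_{\delta_1}+e_1)(u+s)-\kappa_2(f_{\delta_2}+e_2)(u)\quad\text{is affine.}\tag{7}$$

Put $p=\kappa_1/(\kappa_1+\kappa_2)$, and on $[\gamma/2,\gamma]$ let

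$$q(u)=p\,\delta_1(u+s)^{\delta_1-2}-(1-p)\,\delta_2u^{\delta_2-2}.$$

Let $\|q\|_\gamma$ be the supremum of $|\int qW|$ over $W\in C_c^\infty(\gamma/2,\gamma)$ with $\|W'''\|\le1$. This is a norm on continuous functions, bounded by a multiple of the supremum norm. Integrating (7) against $W''$ and using (6) gives $\|q\|_\gamma\le\eta$.

It suffices to show that $\Delta:=|p-1/2|+s+|\delta_1-\delta_2|\le C\|q\|_\gamma$ on the compact parameter set $[0,1]\times[0,1-\gamma]\times D^2$. If not, there is a convergent sequence of parameters with $\|q\|_\gamma/\Delta\to0$. Its limit has $q=0$, which forces $0<p<1$. Logarithmic differentiation then gives $(\delta_1-2)u=(\delta_2-2)(u+s)$ on an interval. Thus $\delta_1=\delta_2$ and, since $\delta_2\ne2$, also $s=0$ and $p=1/2$.

Hence $\Delta\to0$ along the sequence. Expand $q$ in $(p,s,\delta_1)$ about $(1/2,0,\delta_2)$. Along a subsequence, $q/\Delta$ converges uniformly to a non-trivial combination of the functions (5). That combination has positive norm, a contradiction. ∎

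**Theorem 3.** *Let $D$ and $\nu_\delta$ be as above. Let $\alpha=\alpha_T\to0$ with $T\alpha\to\infty$, fix $c>0$, and put*

$$\mathcal A_T=\{(\beta,\delta):\ \delta\in D,\ \nu_\delta\,\alpha\,\tau\ge c\}.$$

1. *Suppose the errors under the alternative are a fixed centred stationary Gaussian sequence with continuous, positive spectral density. Then every sequence of valid tests satisfies*
$$\limsup_T\ \inf_{\mathcal A_T}E\psi_T\le2\Phi(c/2)-1.$$
2. *For each $\gamma\in(0,1/3)$ there are valid tests, depending neither on $c$ nor on the error law, such that for all regular errors*
$$\liminf_T\ \inf_{\mathcal A_T}E\psi_T\ge2\Phi\big((1-3\gamma)c/2\big)-1.$$

The errors in part 1 are regular, so for them the maximin power converges to $2\Phi(c/2)-1$.

*Proof of 1.* Normalise $\omega=1$, and pass to a subsequence along which the infimum converges to its upper limit $\Pi_*$. Fix $\delta$ in the interior of $D$. If $D$ is a point, take that point and set $\vartheta_3=0$ below. Write $f=f_\delta$, $r=r_\delta$ and $K=c/(\alpha r)$, so that $K\to\infty$ and $K/T\to0$.

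For $s\in\mathbb R$ put $j=\lfloor sT/K\rfloor$, and let $\Pi_T(\vartheta,s)$ be the rejection probability under the trend

$$h_t^{\vartheta,s}=T^{-1/2}\Big[\vartheta_0+\vartheta_1\frac tT+(K+\vartheta_2)\,f_{\delta+\vartheta_3/K}\Big(\frac{t+j}T\Big)\Big].$$

The values $|s|\le S$ involve $o(T)$ consecutive shifts $j$, and each occupies an $s$-interval of length $K/T$. Lemma 2 therefore gives

$$\int_{-S}^S\Pi_T(\vartheta,s)\,ds\le\alpha K(1+o(1))=c/r+o(1).\tag{8}$$

*The limit experiment.* View vectors as step functions on cells of width $1/T$. Then, in $L^2$,

$$\sqrt T\,(h^{\vartheta,s}-h^{0,0})\to y_\vartheta+sf',\qquad y_\vartheta=\vartheta_0+\vartheta_1u+\vartheta_2f+\vartheta_3\partial_\delta f.$$

Indeed, the unshifted part converges uniformly. The shift contributes $(K+\vartheta_2)j/T$ times an average of vanishingly small translates of the cell means of $f'_{\delta+\vartheta_3/K}$. This converges to $sf'$, since translation and $\delta\mapsto f'_\delta$ are continuous in $L^2$ on bounded intervals.

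Let $\Sigma_T$ be the error covariance matrix. Both $\Sigma_T$ and its inverse are bounded in operator norm. If the step functions $z_T$ converge in $L^2$, then $(\Sigma_T-I)z_T\to0$ in $L^2$. This is immediate when the spectral density is a trigonometric polynomial and $z_T$ samples a continuous function, and it follows in general by approximation. Consequently $T^{-1}y_T^\top\Sigma_T^{-1}z_T\to\langle y,z\rangle$ whenever $y_T\to y$ and $z_T\to z$.

The experiments thus converge to the observation of $y_\vartheta+sf'$ in standard Gaussian noise on $V_\delta+\mathbb Rf'$. Differences in power are bounded by Mahalanobis distances, so a diagonal argument gives a subsequence along which $\Pi_T$ converges pointwise to some $\Pi$.

When experiments converge to a dominated experiment, any pointwise limit of power functions is a power function in the limit [11, Theorem 15.1]. So $\Pi$ is the power of a test $\psi_\infty(z,z')$ based on independent

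$$z\sim N(y_\vartheta+sy^*,I)\ \text{ in }V_\delta,\qquad z'\sim N(sr,1),$$

where $y^*$ is the projection of $f'$ on $V_\delta$. By (8), $\int_{\mathbb R}\Pi(\vartheta,s)\,ds\le c/r$ for every $\vartheta$.

*Removing the nuisance parameters.* The trend $h^{\vartheta,0}$ belongs to $\mathcal A_T$ when $(K+\vartheta_2)r_{\delta+\vartheta_3/K}\ge Kr$. This holds eventually if $\vartheta_2r+\vartheta_3\,dr_\delta/d\delta>0$. Hence $\Pi(\vartheta,0)\ge\Pi_*$ for $y_\vartheta$ in an open half-space of $V_\delta$.

Take a ball of radius $R$ in that half-space. Let $\bar\psi_R(z')$ be the average of $\psi_\infty(y+\xi,z')$ over $y$ uniform in the ball and $\xi$ standard Gaussian. Translating the ball by $sy^*$ changes this average by $O(|s|/R)$. Let $\bar\psi$ be a weak-* limit point as $R\to\infty$, and let $\varphi$ be the normal density. Then $0\le\bar\psi\le1$ and, for every $S$,

$$\int\bar\psi\,\varphi\ge\Pi_*,\qquad\int_{-S}^S\!\int\bar\psi(z')\,\varphi(z'-sr)\,dz'\,ds\le c/r.$$

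Letting $S\to\infty$ gives $\int\bar\psi\le c$; this use of Fubini's theorem is as in [12]. Under that constraint, $\int\bar\psi\varphi$ is largest for $\bar\psi=\mathbf 1_{[-c/2,c/2]}$. Hence $\Pi_*\le2\Phi(c/2)-1$.

*Proof of 2.* Take a non-zero cutoff $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$. Let $\rho_\delta$ be the residual of $f'_\delta$ after projection on $V_\delta$ in $L^2(\chi\,du)$, and put $w_\delta=\chi\rho_\delta/\int\chi\rho_\delta^2$. This function is smooth in $(u,\delta)$, and $\|w_\delta\|^2\le1/\int\chi\rho_\delta^2$. As $\chi\uparrow1$ the Gram matrices converge uniformly on $D$. We can therefore fix $\chi$ so that

$$w_\delta\perp V_\delta,\qquad\langle f_\delta',w_\delta\rangle=1,\qquad r_\delta\|w_\delta\|\le1+\gamma.\tag{9}$$

Let $a=(1-2\gamma)\alpha/2$ and $\eta=a^{3/4}$. Reject if the window $(0,T)$ has a representation as an $\eta$-fit with $|\langle e,w_\delta\rangle|\le a$. This region is invariant to linear trends. It is the projection of a $\sigma$-compact set, and hence measurable.

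*Size.* Suppose the test rejects from two anchors $sT$ apart, with $s\le1-\gamma$. Lemma 4 gives $s\le C\eta$, so for large $T$ the support of $\chi$ lies in $(0,1-s)$. Integrating (7) against $w_{\delta_2}$ gives

$$\langle f_{\delta_1}(\cdot+s),w_{\delta_2}\rangle+\langle e_1,w_{\delta_2}(\cdot-s)\rangle=\frac{\kappa_2}{\kappa_1}\langle e_2,w_{\delta_2}\rangle.$$

By Taylor's theorem, (9) and Lemma 4, the first term is $s+O(\eta^2)$. By (6) and Lemma 4, the second is $\langle e_1,w_{\delta_1}\rangle+O(\eta^2)$. The right-hand side is at most $a(1+C\eta)$. Hence $s\le2a+Ca^{3/2}$.

Lemma 2 now bounds the size by

$$\frac{2a+Ca^{3/2}+1/T}{1-\gamma},$$

which is below $\alpha$ for large $T$. For the remaining $T$, never reject.

*Power.* Put $K=\tau/m_\delta$, so that $1/K\le\alpha r_\delta/c$ on $\mathcal A_T$. At the true parameters the residual is $e=e_0+\xi_T/K$. Here $e_0$ is the interpolation error of $f_\delta$, with $\|e_0\|\le\|f'_\delta\|/T=o(\alpha)$. The term $\xi_T$ is $\sqrt T/\omega$ times the interpolated errors, and $\int_0^\cdot\xi_T$ converges to Brownian motion.

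Thus $|e|_*=O_p(\alpha)=o_p(\eta)$ uniformly on $\mathcal A_T$, and

$$|\langle e,w_\delta\rangle|\le o(\alpha)+\frac\alpha c\,\big|r_\delta\langle\xi_T,w_\delta\rangle\big|.$$

Along any convergent sequence of exponents in $D$, the variable $r_\delta\langle\xi_T,w_\delta\rangle$ converges to a centred normal with standard deviation at most $1+\gamma$. Compactness of $D$ and the inequality $(1-2\gamma)/(1+\gamma)\ge1-3\gamma$ complete the proof. ∎

### Expanding windows

From now on $D=\{\delta\}$ with $\delta\ne2$, and $f=f_\delta$. By Lemmas 2 and 4, a single long window is an $\eta$-fit with null probability $O(\eta)$. The next lemma shows that the same bound covers of order $\log(1/\eta)$ dyadic windows together. This produces the factor $\log b_n$ in (4).

**Lemma 5.** *Let $x\in\mathcal S$, and let $A_{k,j}$ be the event that the window $(k,2^j)$ is an $\eta$-fit. Let $I$ be a set of integers with $2^{\min I}\ge1/\eta$ and $2^{\max I-\min I}\le\eta^{-1/4}$. For small enough $\eta$,*

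$$\sum_{j\in I}P(A_{0,j})\le C\eta.$$

*Proof.* Let $G_j$ be the union of $A_{k,j}$ over $-2^{j-1}<k\le-2^{j-2}$. By Lemma 4, at most $C\eta2^j$ of these $2^{j-2}$ equally likely events occur together. Hence $P(A_{0,j})\le C\eta P(G_j)$. It suffices to show that $G_i$ and $G_j$ are disjoint for $i,j\in I$ when $j-i$ exceeds a constant, for then $\sum_IP(G_j)\le C$.

Suppose both occur, with $h=2^{i-j}\le1/4$. The short window then occupies $[u_0,u_0+h]$ within the long one, for some $u_0\in[1/8,1/2]$. Therefore

$$\kappa_1(f+e_1)(u)-\kappa_2(f+e_2)(u_0+hu)$$

is affine on $[0,1]$. Integrate it against $W''$ for a fixed $W\in C_c^\infty(0,1)$. By (6) and a change of variable, the integral of $e_2(u_0+hu)W''(u)$ is $O(\eta h^{-3/2})$. Since $h\ge\eta^{1/4}$, we have $\eta h^{-7/2}\le\eta^{1/8}$, and so

$$\kappa_1\big(\langle f'',W\rangle+O(\eta)\big)=\kappa_2h^2\big(f''(u_0)\langle1,W\rangle+O(h+\eta^{1/8})\big).$$

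As $f''$ is not constant, we can choose $W$ so that $(\langle f'',W\rangle,\langle1,W\rangle)$ is $(1,0)$, and also so that it is $(0,1)$. For small $h$ and $\eta$, the first choice gives $\kappa_1\le C\kappa_2h^2$. The second gives $\kappa_2h^2\le C\eta\kappa_1$, because $f''(u_0)$ is bounded away from zero. These are incompatible for small $\eta$. ∎

For strictly stationary errors with mean zero and finite, positive variance, let $\omega_n^2$ be the largest eigenvalue of the covariance matrix of $(\varepsilon_0,\dots,\varepsilon_n)$. Put $\tau_n=\beta m_\delta n^{\delta+1/2}/\omega_n$.

**Theorem 4.** *Fix $\delta\in[1,\infty)\setminus\{2\}$, $0<\alpha<\Pi<1$ and a non-decreasing sequence $b_n\ge2$. The following are equivalent.*

1. *There are a rule $N$, valid at level $\alpha$, and an integer $n_0$ such that $P(N\le n)\ge\Pi$ for all $n\ge n_0$, all errors as above and all $\beta$ with $\tau_n\ge b_n$.*
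2. *$\sum_n1/(nb_n\log b_n)<\infty$.*

*Proof.* By Cauchy condensation, 2 is equivalent to $\sum_j1/(b_{2^j}\log b_{2^j})<\infty$.

**Suppose the series converges.** Replacing $b_n$ by $\min(b_n,2+\log^2n)$ preserves convergence and strengthens 1, so assume $b_n\le2+\log^2n$. Put $\eta_j=C_1/b_{2^j}$, which tends to zero. Stop at the first $2^j$, $j\ge j_0$, for which the window $(0,2^j)$ is an $\eta_j$-fit.

Let $2^j\le n<2^{j+1}$ and $\tau_n\ge b_n$. Since $\omega_n$ is non-decreasing, $\tau_{2^j}\ge2^{-\delta-1/2}b_{2^j}$. Decompose the residual at the true parameters as in the proof of Theorem 3. Each integral $\int_0^u$ of the interpolated errors has variance at most $2^{1-j}\omega_{2^j}^2$, so

$$E|e|_*^2\le C\big(4^{-j}+\tau_{2^j}^{-2}\big)\le C/b_{2^j}^2.$$

For $C_1$ large, Markov's inequality gives $P(N\le n)\ge\Pi$ whenever $j\ge j_0$.

For the size, let $I_p=\{j\ge j_0:2^{-p-1}<\eta_j\le2^{-p}\}$. This is an interval of integers, and it splits into at most $1+4|I_p|/p$ pieces of diameter at most $p/4$. For large $j_0$, Lemma 5 applies to each piece with $\eta=2^{-p}$. Under the null, therefore,

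$$P(N<\infty)\le C\sum_{p:\,I_p\ne\emptyset}2^{-p}\Big(1+\frac{|I_p|}p\Big)\le C\eta_{j_0}+C\sum_{j\ge j_0}\frac{\eta_j}{\log(1/\eta_j)}.$$

This is below $\alpha$ for large $j_0$.

**Suppose the series diverges.** We construct a stationary sequence on which every rule with the detection property in 1 stops with probability at least $\Pi$. By Lemma 1, such a rule is not valid.

*Choice of scales.* Let $\Lambda\ge1$ be a constant to be fixed below, and let $J_p=\{j:2^{p-1}<\Lambda b_{2^j}\le2^p\}$. Divergence gives $\sum_p|J_p|2^{-p}/p=\infty$. From each $J_p$ keep the elements whose rank is a multiple of $4p+2$. At least $|J_p|/(4p+2)-1$ are kept. List the kept values of $2^j$ as $n_1<n_2<\cdots$, and put $B_k=\Lambda b_{n_k}$. Then

$$n_k\ge4B_k^4\,n_{k-1},\qquad\sum_k1/B_k=\infty.\tag{10}$$

*The sequence.* Let $F$ equal $f$ on $(-\infty,2]$, vanish on $[3,\infty)$ and be smooth on $(0,\infty)$. Put $a_k=B_kn_k^{-1/4}$ and

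$$Y_t^{(k)}=a_k\sum_{i\in\mathbb Z}\sigma_{k,i}\,F\Big(\frac{t+U_k}{n_k}-3i\Big),\qquad x_t=Z_t+\sum_kY_t^{(k)}.$$

The $\sigma_{k,i}$ are fair random signs, and $U_k$ is uniform on $\{0,\dots,3n_k-1\}$. The sequence $Z$ is centred, stationary and Gaussian, with spectral density $|\theta|^{-1/2}/(2\pi)$ on $[-\pi,\pi]$. All of these are independent. By (10),

$$a_k^2\le\tfrac12n_{k-1}^{-1/2},\qquad a_k^2n_k\le\tfrac12n_{k+1}^{1/2}.\tag{11}$$

The sum over $k$ therefore converges uniformly, and $x$ is strictly stationary.

*Removing one layer leaves admissible errors.* Consider covariance matrices on $0,\dots,n$. That of $Z$ has largest eigenvalue at most $C\sqrt n$, as one sees by splitting the spectral integral at $|\theta|=1/n$. The layer $Y^{(l)}$ is bounded by $Ca_l$ and uncorrelated beyond lag $3n_l$, so its largest eigenvalue is at most $Ca_l^2\min(n,n_l)$.

Summing with (11), the errors $\varepsilon^{(k)}=x-Y^{(k)}$ satisfy $\omega_{n_k}^2\le C_0\sqrt{n_k}$, where $C_0$ does not depend on $\Lambda$. Fix $\Lambda\ge\sqrt{C_0}/m_\delta$. The alternative

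$$a_kf(t/n_k)+\varepsilon_t^{(k)}\tag{12}$$

then has $\tau_{n_k}\ge B_km_\delta/\sqrt{C_0}\ge b_{n_k}$. Under it, the rule stops by time $n_k$ with probability at least $\Pi$, provided $n_k\ge n_0$.

*The Gaussian term hides small shifts.* For a finitely supported sequence $y$ with Fourier transform $\hat y$, put

$$\|y\|_H^2=\frac1{2\pi}\int_{-\pi}^{\pi}|\hat y(\theta)|^2|\theta|^{1/2}\,d\theta.$$

This norm is shift-invariant. By Cauchy–Schwarz, it bounds the Mahalanobis length, relative to $Z$, of the restriction of $y$ to any window.

Let $d_t=F((t+1)/n)-F(t/n)$. Since $|F'(u)|\le C(1+|\log u|)$ and $|F''(u)|\le C/u$ on $(0,3]$,

$$\int_{\mathbb R}|F'(u+h)-F'(u)|^2\,du\le C\min(h^{3/4},1).$$

Also $|\theta|^{1/2}\le C\sum_{l\ge1}l^{-3/2}|1-e^{il\theta}|^2$, using only the terms $l\le\pi/|\theta|$. Parseval's identity and Jensen's inequality give

$$\|d\|_H^2\le C\sum_{l\ge1}l^{-3/2}\sum_t(d_{t+l}-d_t)^2\le\frac Cn\sum_{l\ge1}l^{-3/2}\min\big((l/n)^{3/4},1\big)\le Cn^{-3/2}.\tag{13}$$

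Fix $\zeta\in(0,1)$, and let $E_k=\{\sigma_{k,0}=1,\ U_k\le\zeta n_k/B_k\}$. On $E_k$ we have

$$x_t=a_kF\big((t+U_k)/n_k\big)+\varepsilon_t^{(k)},\qquad0\le t\le n_k.$$

Condition on all the layers. By (13), this Gaussian vector and (12) are at Mahalanobis distance at most $Ca_kU_kn_k^{-3/4}\le C\zeta$, which also bounds their total variation distance. Since $E_k$ is independent of $\varepsilon^{(k)}$,

$$P(N<\infty\mid E_k)\ge\Pi-C\zeta\qquad\text{whenever }n_k\ge n_0.\tag{14}$$

*Combining the scales.* The events $E_k$ are independent and $P(E_k)\ge\zeta/(6B_k)$. By (10), their probabilities have an infinite sum. Hence

$$S_K:=\frac{\sum_{k\le K}\mathbf 1_{E_k}}{\sum_{k\le K}P(E_k)}\to1\quad\text{in }L^2.$$

By (14), $P(N<\infty)=\lim_KE[S_K\mathbf 1\{N<\infty\}]\ge\Pi-C\zeta$. The sequence $x$ does not depend on $\zeta$, so $P(N<\infty)\ge\Pi>\alpha$. ∎
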